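# Consistency of Infinite Defeasible and Strict Databases: A General Criterion, and a Decision Procedure for Time-Invariant Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt and Pearl proved that a finite set of defeasible and strict sentences is probabilistically consistent exactly when all its non-empty subsets are confirmable. For infinite sets this condition is neither necessary nor sufficient. Keeping their semantics, we give a condition that is necessary and sufficient for propositional databases of any cardinality.

Our main result concerns *time-invariant* databases, which consist of the instances at all times $0,1,2,\ldots$ of finitely many rules with one time index. For these we obtain a finite combinatorial criterion, which becomes that of Goldszmidt and Pearl when no variable depends on time. We also show that consistency of such a database is determined by one explicit error probability, optimal up to a constant factor. Deciding it is PSPACE-complete when time offsets are written in unary.

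## 1 Introduction

Some databases contradict themselves only in the long run. Suppose we are told that "dead mayflies stay dead", that "a mite cannot live without its mayfly", that "typically, a living mayfly is dead the next day", and that "typically, a living mite is alive the next day". Over any fixed number of days these statements can be reconciled by making mites rare enough. Asserted for every day, they cannot. The probability of a living mayfly falls much faster than that of a living mite, and must eventually drop below it.

We read such statements as in [Goldszmidt and Pearl, 89]. A database is consistent if, for every $\varepsilon>0$, some distribution gives conditional probability at least $1-\varepsilon$ to each defeasible sentence, conditional probability one to each strict sentence, and positive probability to each antecedent. The main theorem of that paper, extending [Adams, 75], characterizes the consistent *finite* databases by a logical condition called confirmability. The complexity of the finite problem and its tractable classes were mapped in [Eiter and Lukasiewicz, 00]. However, one rule meant to hold at all times already produces an infinite database. Confirmability misses the contradiction above, even if it is demanded of infinite subsets as well.

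It has long been known that this semantics is not compact (see [Adams, 75] and [Lehmann and Magidor, 92]). Compactness can be recovered by changing the semantics, using non-standard probabilities [Lehmann and Magidor, 92] or Popper functions [McGee, 94]. We know of no earlier characterization of consistency for infinite databases under the original, real-valued semantics.

This paper gives two. The first applies to every propositional database and adapts the method of [Kelley, 59]. It is not an algorithm. The second, our main result, applies to time-invariant databases, a class that contains all the finite ones. The probability of verifying a rule may stay bounded away from zero, may be forced to vanish while being allowed to do so slowly, or may be forced to vanish rapidly. Each behavior has its own notion of tolerance, and the three notions together decide consistency.

Section 2 fixes notation, and section 3 states the two criteria. Section 4 turns the second into a procedure. Examples are worked out in section 5, and section 6 discusses related work and limitations. The proofs are collected in the appendix.

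## 2 Notation and Basic Definitions

Formulas are finite Boolean combinations of propositional variables, of which there may be any number. A *world* is a truth assignment to all the variables. A *database* $X$ is a non-empty set of defeasible sentences $\phi\rightarrow\psi$ and strict sentences $\phi\Rightarrow\psi$. For a sentence $x$ of either kind, put $V_x=\phi\wedge\psi$ and $F_x=\phi\wedge\neg\psi$. An assignment *verifies* $x$ if it satisfies $V_x$, and *falsifies* $x$ if it satisfies $F_x$. We use the same symbols for the indicator functions of these events. A world is *admissible* if it falsifies no strict sentence of $X$.

**Definition 1** (*Probabilistic consistency*). Let $0<\varepsilon<1$. An *$\varepsilon$-model* of $X$ is a finitely additive probability $P$ on formulas such that $P(\phi)>0$ for every antecedent, $P(\psi|\phi)\geq 1-\varepsilon$ for every defeasible sentence, and $P(\psi|\phi)=1$ for every strict sentence. $X$ is *p-consistent* if it has an $\varepsilon$-model for every $\varepsilon$.

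With $\delta=\varepsilon/(1-\varepsilon)$, these requirements say that $P(V_x)>0$ for all $x$, that $P(F_x)\leq\delta P(V_x)$ for defeasible $x$, and that $P(F_x)=0$ for strict $x$.

In [Goldszmidt and Pearl, 89], a set *tolerates* $x$ if some world verifies $x$ and falsifies no member of the set. A set is *confirmable* if it tolerates one of its defeasible members or, having none, tolerates each of its members. Their theorem states that a finite $X$ is p-consistent if and only if all its non-empty subsets are confirmable.

To speak about time we use *fixed* variables, which carry no subscript, and families $f_0,f_1,f_2,\ldots$ of *timed* variables. The *instance* $x^t$ of a sentence $x$ is obtained by adding $t$ to every subscript. Its verification and falsification are written $V_{x,t}$ and $F_{x,t}$.

**Definition 2** (*Time invariance*). Let $D$ and $S$ be finite sets of defeasible and strict sentences, called *rules*. The *time-invariant* database they generate is
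$$X=\{x^t : x\in D\cup S,\ t=0,1,2,\ldots\}.$$

Every finite database is time-invariant, with all its variables fixed.

Let $h$ be the largest subscript in the rules, or $0$ if there is none. The *window* consists of the fixed variables of the rules and the variables $f_0,\ldots,f_h$ of each family they mention. Its size is denoted by $n$. A *state* is an assignment to the window that falsifies no rule of $S$. State $q'$ *may follow* $q$ if the two agree on the fixed variables and $q'(f_i)=q(f_{i+1})$ for every family and every $i<h$.

A *walk* is a sequence of states each of which may follow its predecessor. A *cycle* is a non-empty finite walk $u$ such that $uu$ is also a walk. A walk verifies or falsifies a rule if one of its states does. Admissible worlds correspond to infinite walks $q_0q_1\cdots$, and such a world verifies or falsifies $x^t$ exactly when $q_t$ does so for $x$.

We put $m=\max(1,|D|)$. We let $N$ be the largest number of states that agree on the fixed variables, with $N=1$ if there are no states. Thus $N\leq 2^n$, and any $N+1$ positions of a walk include two with the same state.

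## 3 Probabilistic Consistency of Infinite Databases

In an infinite database, the numbers of sentences verified and falsified become important. A *list* is a finite sequence of sentences of $X$, with repetitions allowed. The *$k$-margin* of a world on a list is the number of entries it verifies minus $k$ times the number it falsifies.

**Definition 3** (*$k$-confirmation*). A subset $Y$ of $X$ is *$k$-confirmable in $X$* if there is a $c>0$ with the following property. On every list from $X$, some admissible world has $k$-margin at least $c$ times the number of entries that belong to $Y$.

**Theorem 1** A database $X$ of any cardinality is p-consistent if and only if, for every integer $k\geq1$, it is a union of countably many subsets that are $k$-confirmable in $X$.

For countable $X$, this says that every singleton is $k$-confirmable in $X$ for every $k$. Infinitely many lists are still involved. For the rest of this section $X$ is time-invariant, and we replace the lists by a finite condition on the rules.

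**Definition 4** (*Steady tolerance*). A rule $d\in U\subseteq D$ is *steadily tolerated* by $U$ if some cycle verifies $d$ and falsifies no rule of $U$. The set $U$ is *steadily blocked* if it steadily tolerates none of its members.

The empty set is steadily blocked, and so is any union of steadily blocked sets. Let $D_1$ be the largest steadily blocked subset of $D$. Its rules need not be contradictory, since they may describe situations that eventually end.

**Definition 5** (*Episode*). An *episode* is a two-way infinite walk, given with a decomposition
$$\cdots u\,u\,u\;v\;y\,y\,y\cdots$$
in which $u$ is a cycle, $v$ is a finite and possibly empty walk, and $y$ is a cycle that falsifies no rule of $D_1$. Its positions are numbered by consecutive integers.

Since $D_1$ is steadily blocked, $y$ verifies no rule of $D_1$ either.

**Definition 6** (*Slow and rapid tolerance*). A *grading* of $U\subseteq D_1$ is a function $b:U\to\mathbb R$. Consider a verification or falsification of $d\in U$ at position $j$ of an episode.

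1. Its *slow score* is $b(d)+1$ if $j$ lies in a copy of $u$, and $b(d)$ if $j$ lies in $v$.
2. Its *rapid score* is $b(d)+j$.

The rule $d\in U$ is *slowly* (*rapidly*) *tolerated* by $(U,b)$ if, in some episode, some verification of $d$ has a strictly greater slow (rapid) score than every falsification of a rule of $U$. The set $U$ is *slowly* (*rapidly*) *blocked* if it has an integer grading under which none of its members is so tolerated.

Scores stand for orders of magnitude. If probability leaks out of $u$ at a small rate, then at any moment $u$ holds one order of magnitude more probability than $v$. If almost all of it leaks out at every step, each step of time is worth an order of magnitude.

Adding a constant to a grading does not affect tolerance. Blocked sets of either kind are closed under unions: give each rule the largest of the grades it has in the sets being joined. We can therefore define

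- $D_2$, the largest slowly blocked subset of $D_1$;
- $D_3$, the largest rapidly blocked subset of $D_2$.

**Theorem 2** For a time-invariant database $X$ generated by $D$ and $S$, the following are equivalent:

- (a) $X$ is p-consistent.
- (b) $X$ has an $\varepsilon$-model for $\varepsilon=1/(33mN)$.
- (c) $D_3$ is empty, and every rule of $S$ is verified in some episode.

If all variables are fixed, every walk is constant. No episode then verifies a rule of $D_1$, so $D_1=D_2=D_3$. Condition (c) says that every non-empty $U\subseteq D$ has a member tolerated by $U\cup S$, and that $S$ tolerates each of its members. This is the theorem of Goldszmidt and Pearl.

The proof also explains the sets $D_1$ and $D_2$. In any model with $\varepsilon\leq1/(33mN)$, the probabilities $P(V_{d,t})$ have a finite sum for $d\in D_1$, and are $O((1+1/N)^{-t})$ for $d\in D_2$. If $X$ is p-consistent, they can be kept bounded away from zero outside $D_1$. Outside $D_2$, they can be made to decay more slowly than any prescribed geometric sequence of ratio less than one.

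## 4 An Effective Procedure for Time-Invariant Databases

The procedure has three phases, followed by a check of the strict rules. The first phase removes steadily tolerated rules until none is left, and ends with $D_1$. The second gives every remaining rule the grade $m2^n$. It then repeatedly lowers by one the grade of a slowly tolerated rule, discarding any rule whose grade reaches zero, and ends with $D_2$. The third resets the grades and does the same with rapid tolerance, ending with $D_3$. Each test is a search among the states.

**Theorem 3** Given the rules of a time-invariant database, with subscripts in unary, p-consistency can be decided in time polynomial in $2^n$ and the length of the input. The problem is PSPACE-complete, and remains so for one defeasible rule and no strict rules.

In particular, the test is polynomial when the size of the window is bounded.

## 5 Examples

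**Example 1** On *mayflies* and *mites*.

Let $f_t$ and $g_t$ say that the mayfly and the mite are alive on day $t$. The rules of the introduction are:

1. $f_1\Rightarrow f_0$ ("dead mayflies stay dead")
2. $g_0\Rightarrow f_0$ ("a mite needs its mayfly")
3. $f_0\rightarrow\neg f_1$ ("typically, a mayfly dies")
4. $g_0\rightarrow g_1$ ("typically, a mite survives")

Every non-empty set of instances, finite or not, is confirmable. If it contains instances of (3), take the earliest, and use the world in which the mayfly dies just then and the mite never lives. Otherwise use the world in which both live forever.

We now apply Theorem 2. The value of $f$ is constant on a cycle. Hence no cycle verifies (3), and a cycle verifying (4) falsifies (3). So $D_1$ contains both rules. An episode verifying either rule has $f$ true throughout $u$, and falsifies (3) there. A constant grading therefore shows that $D_2=D_1$. Finally, $f$ and $g$ are false throughout $y$, so every verification of (4) is followed by a falsification of (4). Thus (4) belongs to $D_3$, and the database is inconsistent.

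If (4) is dropped, (3) remains in $D_2$. It is rapidly tolerated, because its verification comes after all its falsifications. The strict rules are verified in an episode in which the two creatures die together, so this database is consistent.

Now keep (4), and replace (3) by
$$(3')\qquad (f_0\wedge\neg f_1)\vee g_0\rightarrow\neg g_0 .$$
Again $D_1$ contains both defeasible rules. But $(3')$ is verified in an episode that falsifies nothing, so it belongs to no slowly blocked set. Rule (4), taken alone, is slowly tolerated, since it can be verified in $u$ and falsified only in $v$. So $D_2$ is empty and the database is consistent, although (4) alone is still rapidly blocked. The second phase therefore cannot be omitted.

**Example 2** On an *endless chain of exceptions*.

Take satisfiable, pairwise incompatible formulas $A_{i,j}$ for $1\leq j\leq i<\infty$, and put $A_i=\bigvee_jA_{i,j}$. Consider all the sentences
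$$A_{i+1}\vee A_{i,j}\rightarrow A_{i+1}.$$
A world that verifies one of them falsifies another, so the database is not confirmable. Yet it is p-consistent. For any $\delta>0$, give $A_{i,j}$ a probability proportional to $\delta^{-i}/i!$. These weights have a finite sum, and $P(A_{i,j})=\delta P(A_{i+1})$.

**Example 3** On *clocks*.

A clock runs cyclically through $K>2m$ phases. Phase zero has $m$ variants, and every other phase has one. Encode the readings by timed variables, and let one strict rule with antecedent *True* describe the legal transitions. Then $N=2m+K-2\leq2K$. For each variant of phase zero, add a defeasible rule with antecedent *True* denying that the clock shows it.

Every admissible world falsifies one of the $mK$ defeasible instances at the first $K$ times, so the database is inconsistent. Choosing the initial phase and the variants uniformly nevertheless gives a $1/(mK)$-model, and hence a $2/(mN)$-model. The value in Theorem 2(b) is thus optimal up to a constant factor.

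## 6 Conclusions

The finiteness assumption in the characterization of p-consistency can be removed without changing the semantics. In general, confirmability must be replaced by a counting condition. For time-invariant databases a finite tolerance test still exists, with three phases for the defeasible rules in place of one.

For a single $\varepsilon$, the time-invariant problem is related to keeping the distribution of a Markov decision process inside a polytope. For closed polytopes, [Akshay et al., 18] reduce that question to the existence of a stationary distribution. Such a reduction is unavailable here, since antecedents must have strictly positive probability: the consistent databases of Example 1 have no stationary models. Termination of linear constraint loops over the reals, recently shown decidable [arXiv, 26], is also related. Those results concern one fixed system of inequalities, whereas p-consistency quantifies over all $\varepsilon$. We do not use them.

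Theorems 2 and 3 do not cover additional sentences asserted at one time only, such as initial conditions. We have not determined whether that extension is decidable, and we have not treated entailment. With two independent time indices, strict rules alone express the tiling problem, which is undecidable [Berger, 66].

## Acknowledgments

The first stage of the construction for Theorem 2 is that of [Adams, 75] and [Goldszmidt and Pearl, 89], applied to cycles. Theorem 1 follows the treatment of strictly positive measures in [Kelley, 59]. Lemma 2 is a form of the Collatz–Wielandt alternative used for mean payoff games [Akian et al., 12]. The lowering of grades resembles the algorithm for energy games in [Brim et al., 11].

## A Appendix: Theorems and Proofs

**Theorem 1** A database $X$ is p-consistent if and only if, for every integer $k\geq1$, it is a union of countably many subsets that are $k$-confirmable in $X$.

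**Proof of the *only if* part:** Take a model $P$ with $\delta=1/(k+1)$. Then $P(V_x)-kP(F_x)>0$ for every $x$. Hence $X$ is the union of the sets
$$Y_j=\{x : P(V_x)-kP(F_x)\geq1/j\},\qquad j\geq1.$$
On a list with $r$ entries in $Y_j$, the expected $k$-margin is at least $r/j$. The margin depends on finitely many variables, so some assignment $\alpha$ to these has positive probability and margin at least $r/j$.

Since $P(F_s)=0$ for every strict $s$, the assignment $\alpha$ is compatible with any finite number of the formulas $\neg F_s$. By propositional compactness it extends to an admissible world. So $Y_j$ is $k$-confirmable.

**Proof of the *if* part:** Let $Y$ be $k$-confirmable with constant $c$, and let $Z\subseteq X$ be finite and non-empty. Form the matrix whose rows are the $x\in Z$, whose columns are the admissible worlds $\omega$, and whose entries are
$$V_x(\omega)-kF_x(\omega)-c\,1_Y(x).$$
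It has finitely many distinct columns. A rational mixture of rows is represented by a list, so it is non-negative in some column. By continuity the same holds for every mixture. The minimax theorem then gives a distribution $P$ on finitely many admissible worlds with
$$P(V_x)-kP(F_x)\geq c\,1_Y(x)\qquad\text{for all }x\in Z. \tag{1}$$

The finitely additive probabilities on formulas form a compact space under pointwise convergence. The conditions (1) are closed, as are the conditions $P(F_s)=0$ for strict $s$. Hence some $P_Y$ satisfies all of them for all sentences of $X$.

If $X=\bigcup_{j\geq1}Y_j$, the probability $P=\sum_j2^{-j}P_{Y_j}$ has $P(V_x)>kP(F_x)$ for every $x$. It is therefore a $1/(k+1)$-model. Since $k$ is arbitrary, $X$ is p-consistent. ∎

**Theorem 2** For a time-invariant $X$, the following are equivalent: (a) $X$ is p-consistent; (b) $X$ has a $1/(33mN)$-model; (c) $D_3$ is empty and every strict rule is verified in some episode.

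Clearly (a) implies (b).

**Proof that (b) implies (c):** Let $P$ be the model, so that $\delta\leq1/(32mN)$. By Kolmogorov's extension theorem, $P$ extends to a countably additive measure on worlds. There are countably many strict instances, so almost every world is an infinite walk. Put $p(d,t)=P(V_{d,t})>0$, and recall that $P(F_{d,t})\leq\delta\,p(d,t)$.

*Step 1: the rules of $D_1$ have summable probabilities.* Let $d\in D_1$. A stretch of a walk that falsifies no rule of $D_1$ verifies $d$ at most $N$ times. Otherwise a verifying state repeats, and the cycle between the repetitions makes $d$ steadily tolerated. So, on every walk and for every $T$,
$$\sum_{t<T}V_{d,t}\leq(N+1)\Big(1+\sum_{e\in D_1}\sum_{t<T}F_{e,t}\Big).$$
Sum over $d$ and take expectations. The finite sum $\Sigma=\sum_{d\in D_1}\sum_{t<T}p(d,t)$ satisfies $\Sigma\leq2mN(1+\delta\Sigma)$. Solving for $\Sigma$ and letting $T$ grow gives
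$$\sum_{d\in D_1}\sum_{t\geq0}p(d,t)\leq4mN. \tag{2}$$

Call a walk *tame* if it falsifies only finitely many instances of rules of $D_1$. By (2), the expected number of such falsifications is finite, so almost every walk is tame.

Suppose $q_0q_1\cdots$ is tame and $q_i=q_j$ with $i<j$. Choose $l<l'$ with $q_l=q_{l'}$, both later than $j$ and than every falsification of a rule of $D_1$. Then
$$u=q_i\cdots q_{j-1},\qquad v=q_j\cdots q_{l-1},\qquad y=q_l\cdots q_{l'-1}$$
form an episode, which we say is *cut at $(i,j)$*. We number its positions so that $v$ starts at $j$, and always take $l$ later than any time under discussion.

Each strict rule is verified at time $N$ with positive probability, hence by a tame walk. Cutting that walk at a pair $i<j\leq N$ gives an episode that verifies the rule. It remains to show that $D_3$ is empty.

*Step 2: the rules of $D_2$ decay geometrically.* Let $b$ be any integer grading that slowly blocks $D_2$. A *weight system* is an array $w^k_t$, for integers $k,t\geq0$, that is non-decreasing in both indices, has $w^k_0=1$, and satisfies
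$$w^{k+1}_{t+1}-w^{k+1}_t\leq w^k_t/N,\qquad\text{with equality when }k\geq1. \tag{3}$$
Put $w^k_t=0$ for $k<0$, and let $z=1+1/N$. Note that $w^k_{t+1}\leq z\,w^k_t$ for $k\geq1$.

**Lemma 1** Fix a weight system and a tame walk, and put $\Phi=\sum_{e\in D_2}\sum_tw^{b(e)}_tF_{e,t}$. If $d\in D_2$ and $k=b(d)\geq1$, then
$$\sum_tw^k_tV_{d,t}\leq16N(1+\Phi).$$

**Proof** Call a time an *$r$-mark* if a rule of $D_2$ with grade at least $r$ is falsified then. For $r\geq0$, the sum of $w^r_t$ over all $r$-marks $t$ is at most $\Phi$. Let $\tau$ be the last $(k+1)$-mark and $\rho$ the last $k$-mark, each being $-1$ if there is none. Thus $\tau\leq\rho$. We divide the verifications of $d$ according to their time $t$.

Case 1: $t\leq\tau$. If there are any such times, (3) bounds their contribution by
$$\sum_{t\leq\tau}w^k_t=w^k_\tau+N(w^{k+1}_\tau-1)\leq(N+1)\Phi .$$

Case 2: $\tau<t\leq\rho$. We first show that any stretch after $\tau$ without $k$-marks verifies $d$ at most $N$ times. Otherwise a verifying state repeats in the stretch, and we cut an episode there. It verifies $d$ in $u$, with slow score $k+1$. The rules of $D_2$ falsified in $u$ have grade at most $k-1$, and those falsified in $v$ have grade at most $k$. All these falsifications score at most $k$, so $d$ is slowly tolerated, a contradiction.

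Now charge each verification in $(\tau,\rho]$ to the first $k$-mark at or after it. Each mark is charged at most $N+1$ times. As weights do not decrease with time, the contribution is at most $(N+1)\Phi$.

Case 3: $t>\rho$. By the argument of case 2, there are at most $N$ such verifications. Suppose there is one, and let $T$ be the time of the last.

Any $N+1$ consecutive times in $(\rho,T]$ include a $(k-1)$-mark. Otherwise, cut an episode at a repetition among these times. It verifies $d$ at position $T$, in $v$, with slow score $k$. The rules of $D_2$ falsified in $u$ have grade at most $k-2$, and those falsified in $v$ have grade at most $k-1$. Again $d$ would be slowly tolerated.

Put $T'=\max(\rho+1,T-N)$. Each $t$ with $\rho<t<T'$ has a $(k-1)$-mark in $[t,t+N]$, and each mark serves at most $N+1$ values of $t$. Also $w^k_{\rho+1}\leq1+2\Phi$, since either $\rho=-1$ or $\rho$ is a $k$-mark. By (3),
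$$w^k_{T'}\leq w^k_{\rho+1}+\frac1N\sum_{\rho<t<T'}w^{k-1}_t\leq1+2\Phi+\frac{N+1}{N}\Phi\leq1+4\Phi .$$
Since $w^k_T\leq z^Nw^k_{T'}\leq3w^k_{T'}$, this case contributes at most $3N(1+4\Phi)$.

The three contributions add up to at most $16N(1+\Phi)$. ∎

For a given weight system, define
$$A=\sum_{d\in D_2:\,b(d)\geq1}\ \sum_tw^{b(d)}_tp(d,t),\qquad B=\sum_{d\in D_2:\,b(d)=0}\ \sum_tw^0_t\,p(d,t).$$
Taking expectations in Lemma 1 and summing over $d$ gives
$$A\leq16mN\big(1+\delta(A+B)\big)\leq16mN+(A+B)/2 .$$
Consequently,
$$A\leq32mN+B\qquad\text{provided that }A<\infty. \tag{4}$$

We establish the finiteness by induction. Call a grading $b$ *summable* if $\sum_t(t+1)^{b(d)}p(d,t)<\infty$ for every $d\in D_2$. By (2), a grading with no positive values is summable. We claim that if $b$ is a blocking grading and $b-1$ is summable, then $b$ is summable.

For a positive integer $L$, take
$$w^0_t=1,\qquad w^1_t=1+\min(t,L)/N,$$
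and define the remaining weights by $w^k_0=1$ and equality in (3). This is a weight system. Indeed, if $w^{k-1}\leq w^k$, then (3) shows that the increments of $w^k$ are at most those of $w^{k+1}$, so $w^k\leq w^{k+1}$.

For fixed $L$ and $k\geq1$ we have $w^k_t=O((t+1)^{k-1})$. So $A$ is finite, and (2) and (4) give $A\leq36mN$. For $L\geq t$ we have
$$w^k_t=\sum_{i=0}^k\binom ti N^{-i}\geq c_k(t+1)^k,$$
where $c_k>0$ does not depend on $t$. Letting $L$ grow proves the claim. It follows that every integer translate of a blocking grading is summable.

Now translate $b$ so that all its values are at least one, which makes $B=0$. Take
$$w^0_t=w^1_t=z^{\min(t,L)},$$
and define the remaining weights as before. This too is a weight system, with $w^k_t=O((t+1)^{k-1})$ for fixed $L$ and $k\geq1$. So $A$ is finite, and (4) gives $A\leq32mN$. Using $w^k\geq w^1$ and letting $L$ grow, we obtain
$$\sum_{d\in D_2}\sum_tz^tp(d,t)\leq32mN. \tag{5}$$

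*Step 3: $D_3$ is empty.* Suppose not, and let $b\leq0$ be an integer grading that rapidly blocks $D_3$. For $d\in D_3$, call $b(d)+t$ the score of $d^t$.

Let a tame walk verify such an instance $d^T$ with score $r\geq N$. Then $T\geq N$. Cut an episode at a pair $i<j\leq N$. Since $d$ is not rapidly tolerated, this episode falsifies some $e\in D_3$ at a position $t$ with $b(e)+t\geq r$. Then $t\geq N\geq j$, so this position lies in $v$, and the walk itself falsifies $e^t$.

Let $M$ be the supremum of $z^{b(d)+t}p(d,t)$ over the instances of rules of $D_3$ with score at least $N$. It is positive, and it is finite by (5). At most $m$ instances have any given score, so the preceding paragraph gives
$$p(d,T)\leq\delta\,mM\sum_{r'\geq r}z^{-r'}=\delta\,m(N+1)Mz^{-r}.$$
Hence $M\leq\delta\,m(N+1)M<M$, a contradiction. This proves (c). ∎

For the remaining implication we need one grading under which all the rules of a set are tolerated.

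**Lemma 2** Fix either the slow or the rapid score, a set $W\subseteq D_1$, and a family $\mathcal E$ of episodes. Suppose every non-empty subset of $W$, under every integer grading, has a member tolerated through an episode of $\mathcal E$. Then there is a real grading $a$ of $W$ such that every member of $W$ is tolerated by $(W,a)$ through an episode of $\mathcal E$.

**Proof** The hypothesis extends to real gradings by rounding down. Indeed, for integers $i$ and $j$, the inequality $\lfloor b(d)\rfloor+i>\lfloor b(e)\rfloor+j$ implies $b(d)+i>b(e)+j$.

Assume $W$ is non-empty, and consider the simplex of probability vectors $\xi$ on $W$. Associate with $\xi$ its support, graded by $b(d)=\log\xi_d$. Let $O_d$ be the set of $\xi$ for which $d$ belongs to this graded set and is tolerated by it through $\mathcal E$.

Fix an episode and a verification of $d$ in it. The positions at which rules of $W$ are falsified are bounded above. So this verification outscores all the relevant falsifications exactly when $\xi_d>0$ and $\xi_d>c_e\xi_e$ for all $e\in W$, for certain finite constants $c_e\geq0$. This is an open condition. Thus the sets $O_d$ are open, and by hypothesis they cover the simplex.

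Shrink this cover to a cover by closed sets $C_d\subseteq O_d$. Since $\xi_d>0$ on $C_d$, the face spanned by any $I\subseteq W$ is covered by the $C_d$ with $d\in I$. The lemma of [Knaster et al., 29] states that closed sets with this property have a common point $\xi$. All coordinates of $\xi$ are positive, and we take $a(d)=\log\xi_d$. ∎

**Proof that (c) implies (a):** Fix $\delta>0$. For a finite measure $\mu$ on infinite walks, the *surplus* of $x^t$ is $\delta\mu(V_{x,t})-\mu(F_{x,t})$. Surplus is additive in $\mu$, and adding a measure lowers no surplus by more than its total mass. Walks falsify no strict instance. It therefore suffices to find a finite measure under which every surplus is positive, and to normalize it.

*Stage 1: the rules of $D\setminus D_1$.* Any subset of $D$ that strictly contains $D_1$ steadily tolerates one of its members, and that member cannot lie in $D_1$. So $D\setminus D_1$ can be ordered as $d_1,\ldots,d_r$, with $d_i$ verified on a cycle $u_i$ that falsifies only rules among $d_1,\ldots,d_{i-1}$.

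Let $\pi_i$ be the sum of unit masses on the $|u_i|$ shifts of the walk $u_iu_i\cdots$. Under $\pi_i$, surpluses do not depend on time. For a small enough $\lambda>0$, the measure $\mu_1=\sum_i\lambda^i\pi_i$ gives every instance of every $d_i$ a surplus of at least some $\gamma>0$. It falsifies no rule of $D_1$. If $r=0$, take $\mu_1=0$ and $\gamma=1$.

*Stage 2: the rules of $W=D_1\setminus D_2$.* Let $\mathcal E$ consist of the episodes that falsify no rule of $D_2$. We check the hypothesis of Lemma 2 for the slow score. Suppose a non-empty $U\subseteq W$, with an integer grading $b$, has no member tolerated through $\mathcal E$. Take a grading that slowly blocks $D_2$, and translate it so that its values exceed all those of $b$. Every falsification of a rule of $D_2$ then scores at least as much as every verification of a rule of $U$. So the two gradings together slowly block $U\cup D_2$, contrary to the maximality of $D_2$.

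Lemma 2 gives a real grading $a$ of $W$ and, for each $d\in W$, an episode $E_d\in\mathcal E$ through which $d$ is tolerated. Let $\beta_d$ be the slow score of the verification concerned. Only finitely many scores occur. Hence there is a $g>0$ such that, in each $E_d$, all falsifications of rules of $W$ score at most $\beta_d-g$.

Let $0<\eta\leq1/2$ and $\theta=1-\eta$. Number the positions of $E_d$ so that the copies of $u$ occupy exactly the negative ones. For every integer $T\geq-|v|$, put mass $\theta^T$ on the walk whose state at time $t$ is the state of $E_d$ at position $t-T$. This defines a finite measure $\nu_d$.

At any time $t\geq0$, each position $j<|v|$ appears with mass $\theta^{t-j}$. So a position of $v$ contributes $\Theta(\theta^t)$. A position of $u$, taken together with all its copies, contributes $\Theta(\theta^t/\eta)$, because $\eta\leq1-\theta^{|u|}\leq|u|\eta$. The implied constants depend on neither $t$ nor $\eta$.

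Put $\nu=\sum_{d\in W}\eta^{\beta_d}\nu_d$. Consider a verification or falsification of $e\in W$ in $E_d$, with slow score $\beta$. By the last paragraph, it contributes $\Theta(\eta^{\beta_d-\beta+a(e)}\theta^t)$ to $\nu$ at time $t$, counting its copies if it lies in $u$. Hence there are constants $c,C>0$, independent of $t$ and $\eta$, with
$$\nu(V_{e,t})\geq c\,\eta^{a(e)}\theta^t,\qquad \nu(F_{e,t})\leq C\,\eta^{a(e)+g}\theta^t\qquad(e\in W).$$
For small enough $\eta$, every instance of a rule of $W$ has positive surplus under $\nu$.

Let $\mu_2$ be a positive multiple of $\nu$ with total mass at most $\gamma/3$. Under $\mu_1+\mu_2$, surpluses are at least $2\gamma/3$ for the rules of $D\setminus D_1$, positive for those of $W$, and non-negative for those of $D_2\cup S$.

*Stage 3: the rules of $D_2\cup S$.* Since $D_3$ is empty, Lemma 2 applies to $D_2$ with the rapid score and the family of all episodes. Let $a'$ be the resulting grading. Each $x\in D_2$ has an episode that verifies it at position $0$ and in which
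$$a'(e)+j<a'(x)\quad\text{whenever }e\in D_2\text{ is falsified at position }j. \tag{6}$$
For $x\in S$, take an episode that verifies $x$ at position $0$, and choose $a'(x)$ so large that (6) holds.

For $x\in D_2\cup S$, associate with $x^t$ the walk obtained by moving position $0$ of this episode to time $t$ and deleting the negative times. The walk is tame and verifies $x^t$. By (6), it falsifies an instance $e^{t'}$ with $e\in D_2$ only if $a'(e)+t'<a'(x)+t$.

Enumerate the pairs $(x,t)$, as numbers $i=1,2,\ldots$, in non-decreasing order of $a'(x)+t$. We add a mass $c_i>0$ on the walk of the $i$-th pair, choosing the masses in turn. Define the *reserve* of an instance of a rule of $W$ to be its surplus under $\mu_1+\mu_2$, and the reserve of the $i$-th pair to be $\delta c_i$. The $i$-th walk falsifies finitely many instances of rules of $D_1$, and their reserves are positive and already defined. Choose $c_i$ to be $2^{-i-1}$ times the minimum of $\gamma$ and these reserves.

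The added mass is at most $\gamma/2$, so surpluses stay positive for the rules of $D\setminus D_1$. Every other instance receives its reserve and loses at most half of it. All surpluses are now positive. ∎

**Theorem 3** With subscripts in unary, p-consistency of time-invariant databases is decidable in time polynomial in $2^n$ and the input length. It is PSPACE-complete, even for one defeasible rule and no strict rules.

**Proof** We use the following procedure.

```
PROCEDURE TEST_RULES
INPUT: finite sets D and S of rules
1. LET U := D
2. WHILE some d in U is steadily tolerated by U DO
       remove d from U
3. LET D1 := U   (episodes are defined from D1)
4. FOR mode := slow, then rapid DO
5.     LET b(d) := m * 2^n for every d in U
6.     WHILE some d in U is tolerated by (U,b) in this mode DO
           LET b(d) := b(d) - 1
           IF b(d) = 0 THEN remove d from U
7. IF U is empty and every rule of S is verified in some episode
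       THEN answer CONSISTENT
       ELSE answer INCONSISTENT
END PROCEDURE
```

*Short episodes.* Suppose a verification of $d$ at position $0$ shows that $d$ is rapidly tolerated. Choose $-N\leq i<j\leq0$ with equal states at $i$ and $j$. Replace everything before $j$ by repetitions of the cycle at positions $i,\ldots,j-1$. Then delete closed subwalks between position $0$ and the first state of $y$ until no state repeats there.

The result is an episode that still verifies $d$ at position $0$. Its $v$ and its last copy of $u$ lie within $[-N,N]$. Each of its falsifications of a rule of $D_1$ is matched by one of the same rule, at the same or a later position, in the original episode. So only episodes of this short form need be considered.

*Small grades.* In a short episode, the last falsification of a rule of $D_1$ lies in $[-N,N]$. The statement that $b$ rapidly blocks a given set is therefore a combination, by conjunctions and disjunctions, of inequalities $b(e)-b(d)\geq c$ with $|c|\leq N$. The same holds for slow blocking, with $|c|\leq1$. True inequalities of this form stay true when every gap larger than $N$ between consecutive values of $b$ is shrunk to $N$. Hence every blocked set has a blocking grading with values in $\{1,\ldots,m2^n\}$.

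*Correctness.* Line 2 never removes a member of $D_1$ and ends with a steadily blocked set, so it computes $D_1$. In either mode, let $U^*$ be the largest blocked subset of the set with which line 5 begins. Let $b^*$ be a blocking grading of $U^*$ with values in $\{1,\ldots,m2^n\}$.

Line 6 maintains $U^*\subseteq U$ and $b\geq b^*$ on $U^*$. Indeed, if some $d\in U^*$ with $b(d)=b^*(d)$ were tolerated by $(U,b)$, it would be tolerated by $(U^*,b^*)$. The loop ends with a blocked set, which must therefore be $U^*$. So the two modes compute $D_2$ and $D_3$, and the answer is correct by Theorem 2.

*Complexity.* The procedure makes $O(m^32^n+|S|)$ tests. Each asks for a cycle or an episode that contains a specified verification and whose states obey restrictions on the rules they falsify. In the slow mode, once we choose whether the verification lies in $u$ or in $v$, the restrictions depend only on the part of the episode. In the rapid mode they also depend on a position in $[-2^n,2^n]$, and only the last copy of $u$ needs checking.

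The required walk can be guessed one state at a time. It suffices to remember the current state, the first state of the current cycle, the position when needed, and a bounded number of flags. Each test is thus a reachability question in a graph with $2^{O(n)}$ vertices, whose edges are recognizable in polynomial time. Graph search gives the time bound. Since the subscripts are in unary, $n$ is polynomial in the input length, and Savitch's theorem performs each test in polynomial space. The grades also occupy polynomial space, so the problem is in PSPACE.

*Hardness.* Given a formula $\sigma$ in timed variables with subscripts $0$ and $1$, it is PSPACE-complete to decide whether all its shifts are jointly satisfiable [Orlin, 81]. Take the single rule $\mathit{True}\rightarrow\sigma$. If a world satisfies all the shifts, the unit mass on it is an $\varepsilon$-model for every $\varepsilon$. Otherwise, by compactness, some finite number $r$ of shifts are jointly unsatisfiable. One of them then fails with probability at least $1/r$, so there is no $\varepsilon$-model with $\varepsilon<1/r$. ∎
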